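\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Coded Data Rebalancing:\\ A Short Proof of the Fundamental Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed database is $r$-balanced if every bit of a file is stored at exactly $r$ nodes and all nodes store equally many bits. When a node leaves or joins, the nodes restore this property by communicating over a broadcast link. Krishnan, Lalitha and Natarajan showed that for $K$ nodes, $2\leq r\leq K-1$, and a file size divisible by $(r-1)(K+1)!/r!$, the least possible sum of the normalized loads for one removal and one addition is $\frac{1}{r-1}+1$. We give a short, self-contained proof of their theorem. The original converse is an induction over subsets of nodes. We replace it with one chain of inequalities, obtained by applying Shearer's inequality to the rebalanced database conditioned on the transmissions. For achievability we verify the known schemes using unordered subsets as labels, which removes the need to re-index subfiles.
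\end{abstract}

\section{Introduction}
Storage clusters protect a file by keeping copies of each of its bits on several nodes. If a node leaves, some bits lose a copy. If an empty node joins, the storage becomes uneven. In both cases the nodes exchange data until the file is again spread evenly with the prescribed number $r$ of copies. This exchange is called \textit{data rebalancing}.

Krishnan, Lalitha and Natarajan \cite{KLN} determined its cost for $K$ nodes sharing a broadcast link, where $2\leq r\leq K-1$. For a suitable placement and a suitably divisible file size, an addition costs as many bits as the new node ends up storing, and a removal costs $\frac{1}{r-1}$ times the number of bits that the removed node held. Neither figure can be improved. The hard part of their theorem is the lower bound for removal. Its proof assigns each lost bit to a receiver, classifies these bits by the nodes that hold them, and bounds the entropy sent by every subset of the survivors by induction on the size of the subset.

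In this work we prove the theorem without that induction. We take the view of an outsider who hears all the transmissions but has seen no storage. Suppose that the file has $N$ bits and that the entropies of the transmissions add up to $T$. The outsider still lacks at least $N-T$ bits of information about the file. The rebalanced database holds $r$ copies of the file, so the outsider's uncertainties about the individual nodes add up to at least $r(N-T)$. On the other hand, the survivors began with $rN-rN/K$ bits between them, and each has given away what it transmitted. Hence
\[
r(N-T)\leq rN-rN/K-T,
\]
which rearranges to the required bound $T\geq\frac{1}{r-1}\cdot\frac{rN}{K}$.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:result} states the theorem and compares our proof with earlier work. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the whole proof. Appendix~\ref{app}, which the theorem does not need, shows that the same argument also gives the known lower bound for general data exchange.

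\section{System Model}\label{sec:model}
We use the model of \cite{KLN}. A file $W$ consists of bits $W_1,\dots,W_N$. The nodes $[K]=\{1,\dots,K\}$ share a noiseless broadcast link, and node $i$ stores a subset $C_i$ of the bits. The positions stored at each node, before and after rebalancing, do not depend on the value of $W$. A scheme must succeed for every $W\in\{0,1\}^N$.

\begin{definition}[$r$-balanced database]
A database is \emph{$r$-balanced} if each bit is stored at exactly $r$ nodes and all nodes store the same number of bits.
\end{definition}

We start from an $r$-balanced database $\{C_i:i\in[K]\}$, so that $|C_i|=\lambda N$ with $\lambda=r/K$.

\subsection{Node Removal}
A scheme for the removal of node $k$ specifies an $r$-balanced target database $\{C_i':i\neq k\}$ on the $K-1$ survivors. Each survivor $i$ broadcasts a string $X_i=\phi_i(C_i)$ of $l_i$ bits, and then computes $C_i'$ from $C_i$ and the broadcasts. The load of the scheme is
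\[
L_{rem}(k)=\frac{\sum_{i\neq k}l_i}{\lambda N}.
\]

\subsection{Node Addition}
A scheme for the addition of an empty node $K+1$ specifies an $r$-balanced target database $\{C_i':i\in[K+1]\}$. Each old node $i$ broadcasts an $l_i$-bit function of $C_i$. Every node then computes $C_i'$ from its present contents and the broadcasts. The load of the scheme is
\[
L_{add}=\frac{\sum_{i\in[K]}l_i}{|C'_{K+1}|}.
\]

\subsection{The Rebalancing Load}
\begin{definition}
Given an initial database, a removal scheme for each node and an addition scheme, the \emph{rebalancing load} is
\[
L=\max_{k\in[K]}L_{rem}(k)+L_{add}.
\]
Its infimum over all initial databases, target databases and schemes is denoted by $L^*(r)$.
\end{definition}

\begin{remark}
As in \cite{KLN}, we take $2\leq r\leq K-1$. A removal destroys data when $r=1$, and leaves too few nodes when $r=K$.
\end{remark}

\section{Coded Data Rebalancing}\label{sec:result}
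We prove the following result, which is Theorem~1 of \cite{KLN}.

\begin{theorem}\label{thm}
Let $2\leq r\leq K-1$. If $N$ is a multiple of $(r-1)(K+1)!/r!$, then the rebalancing load
\[
L=\frac{1}{r-1}+1
\]
is achievable on $K$ nodes, and $L^*(r)=\frac{1}{r-1}+1$. No smaller load is achievable for any file size.
\end{theorem}

Two features of the proof are worth noting.
\begin{itemize}
\item \textit{\underline{Tools:}} The converse needs only the chain rule and the fact that conditioning does not increase entropy. It never identifies which node receives which bit. It covers nonlinear schemes, and schemes in which the survivors erase or move bits that were not affected by the removal.
\item \textit{\underline{Structural invariance:}} As in \cite{KLN}, both schemes return a database of the same form as the initial one. They can therefore be applied along any sequence of single removals and additions, with optimal load at each step, provided that the hypotheses of Theorem~\ref{thm} hold before each step.
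\end{itemize}

\begin{example}
Let $K=4$, $r=3$ and $N=40$. Divide the file into $10$-bit subfiles $W_{123},W_{124},W_{134},W_{234}$, each stored at the nodes in its subscript.

If node $5$ joins, each old node hands over $2$ bits of each of its three subfiles, with different nodes choosing different bits. Then $24$ bits are sent, and all five nodes store $24$ bits.

If instead node $4$ leaves, halve each of its subfiles, and mark by $i\to j$ the half that node $i$ will deliver to node $j$. The broadcasts are
\begin{align*}
X_1&=W_{134}^{1\to2}\oplus W_{124}^{1\to3},\\
X_2&=W_{234}^{2\to1}\oplus W_{124}^{2\to3},\\
X_3&=W_{234}^{3\to1}\oplus W_{134}^{3\to2}.
\end{align*}
Each survivor decodes the subfile it lacks, so $15$ transmitted bits replace $30$ lost ones. The inequality of the introduction holds with equality, since $3(40-15)=120-30-15$.
\end{example}

\subsection{Related work}
The converse in \cite{KLN} adapts an induction that Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} introduced for distributed computing. The converse also follows from a general bound on data exchange, found in \cite[Lemma~1]{YLMA} and \cite[Theorem~1]{Umbrella}. That deduction is short, but both papers prove the general bound by the same kind of induction. We know of no earlier proof of Theorem~\ref{thm} that avoids it.

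Our converse rests on Shearer's inequality \cite{CGFS}. We include its chain-rule proof, which is due to Llewellyn and Radhakrishnan (see \cite{Samotij}). Measuring what stays hidden from a listener is the standard viewpoint in secret key agreement \cite{CN}. Inequalities of Shearer's type have been applied there to nodes that hold subsets of independent random variables \cite{MKS,CMKZ}, and those arguments are the closest to ours in method. Our contribution is the observation that one application of the inequality, to the target database, gives the exact rebalancing bound.

The schemes in Section~\ref{sec:ach} are not new. The placement is that of Maddah-Ali and Niesen \cite{MaN}, and the coded exchange is the one used in \cite{JCM,CMR}. They were combined for rebalancing in \cite{KLN}, where subfiles are labelled by ordered tuples and re-indexed after each operation. Sushena Sree and Krishnan \cite{SK} gave randomized versions with unordered labels, whose load is optimal as $N\to\infty$. We use their way of dividing subfiles, with equal parts in place of random bins.

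\section{Achievability of Theorem \ref{thm}}\label{sec:ach}

\subsection{A family of distributed databases}
Call a database \emph{symmetric} if the file is partitioned into subfiles $W_S$ of equal size, one for each $r$-subset $S$ of the nodes, and $W_S$ is stored at exactly the nodes of $S$. All nodes lie in equally many $r$-subsets, so a symmetric database is $r$-balanced.

We start from a symmetric database on $[K]$. By hypothesis, the subfile size $N/\binom{K}{r}$ is a multiple of $(r-1)(K+1)(K-r)!$. A subfile can therefore be cut into $K+1$ equal packets, or into $(r-1)(K-r)$ equal packets.

\subsection{Data Rebalancing for Node Addition}
Cut each $W_S$ into $K+1$ equal packets, and assign a different one to each of the $r$ nodes of $S$. Every old node sends its assigned packets to the new node and erases its own copies of them.

An $r$-set $S\subseteq[K]$ is now the exact location of the $K+1-r$ unassigned packets of $W_S$. An $r$-set $R\cup\{K+1\}$, with $R\subseteq[K]$, is the exact location of one packet of $W_{R\cup\{i\}}$ for each $i\in[K]\setminus R$, which again makes $K+1-r$ packets. So the new database is symmetric. The transmitted bits are precisely the contents of the new node, and thus $L_{add}=1$.

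\subsection{Coded Data Rebalancing for Node Removal}
Suppose that node $k$ is removed. Cut each $W_S$ with $k\in S$ into $(r-1)(K-r)$ equal packets $W_S^{i\to j}$, one for each sender $i\in S\setminus\{k\}$ and receiver $j\in[K]\setminus S$. For every $r$-set $A$ of survivors, each node $i\in A$ broadcasts the bitwise XOR
\begin{equation}\label{eq:xor}
\bigoplus_{j\in A\setminus\{i\}}W^{i\to j}_{(A\setminus\{j\})\cup\{k\}}.
\end{equation}
The term with index $j$ is held by every node of $A$ except $j$. Hence node $i$ can form the sum, and each $j\in A\setminus\{i\}$ can cancel the other terms and store its own.

A packet $W_S^{i\to j}$ occurs in exactly one of the sums \eqref{eq:xor}, namely the one sent by $i$ for $A=(S\setminus\{k\})\cup\{j\}$, and it ends up at exactly the nodes of this set $A$. Each $r$-set $A$ of survivors is thus the exact location of $W_A$ and of $r(r-1)$ further packets, so the new database is symmetric. The packets partition the $\lambda N$ bits of node $k$, and each sum combines $r-1$ of them. Thus $L_{rem}(k)=\frac{1}{r-1}$ for every $k$, and the two schemes together achieve $L=\frac{1}{r-1}+1$.

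\section{Converse of Theorem \ref{thm}}\label{sec:conv}
Consider any $r$-balanced database and any schemes. In a node addition, the contents of the new node take $2^{|C'_{K+1}|}$ values as $W$ varies, and they are a function of the broadcasts alone. So at least $|C'_{K+1}|$ bits are sent, and $L_{add}\geq1$.

For node removal, let $W$ be uniform on $\{0,1\}^N$. We regard a set of bits of $W$ as a random vector, and measure entropy in bits.

\begin{lemma}[Shearer's inequality]\label{lem}
Let $B_1,\dots,B_m$ be sets of bits such that each bit of $W$ lies in exactly $r$ of them. Then, for any discrete random variable $X$,
\[
rH(W|X)\leq\sum_{i=1}^m H(B_i|X).
\]
\end{lemma}
\begin{IEEEproof}
Put $h_n=H(W_n|X,W_1,\dots,W_{n-1})$, so that $\sum_n h_n=H(W|X)$. Expand $H(B_i|X)$ by the chain rule in increasing order of index. The term for $W_n\in B_i$ is conditioned on $X$ and a subset of $W_1,\dots,W_{n-1}$, so it is at least $h_n$. Summing over $i$ counts each $h_n$ exactly $r$ times.
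\end{IEEEproof}

Now let node $k$ be removed. Write $X=(X_i:i\neq k)$ for the broadcasts, and put $T=\sum_{i\neq k}H(X_i)$. Then
\begin{align*}
r(N-T)&\overset{(a)}{\leq} rH(W|X)
\overset{(b)}{\leq}\sum_{i\neq k}H(C_i'|X)\\
&\overset{(c)}{\leq}\sum_{i\neq k}H(C_i|X_i)
\overset{(d)}{=}rN-\lambda N-T.
\end{align*}
The four steps are justified as follows.
\begin{itemize}
\item[(a)] $H(W|X)\geq N-H(X)$, and $H(X)\leq T$.
\item[(b)] The target database stores each bit exactly $r$ times, so Lemma~\ref{lem} applies.
\item[(c)] $C_i'$ is a function of $(C_i,X)$, and $X_i$ is part of $X$. Hence $H(C_i'|X)\leq H(C_i|X)\leq H(C_i|X_i)$.
\item[(d)] $X_i$ is a function of $C_i$, so $H(C_i|X_i)=|C_i|-H(X_i)$. Also $\sum_{i\neq k}|C_i|=rN-\lambda N$.
\end{itemize}
Comparing the two ends gives $(r-1)T\geq\lambda N$. Since $l_i\geq H(X_i)$, we obtain
\[
L_{rem}(k)\geq\frac{T}{\lambda N}\geq\frac{1}{r-1}.
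\]
Together with $L_{add}\geq1$, this gives $L\geq\frac{1}{r-1}+1$, and Theorem~\ref{thm} is proved.

\appendices
\section{The General Data Exchange Bound}\label{app}
The argument of Section~\ref{sec:conv} extends to unequal replication, where it recovers the bound of \cite{YLMA,Umbrella}. Suppose that each node $i$ stores a set $C_i$ of bits of $W$ and broadcasts an $l_i$-bit function $X_i$ of $C_i$. From $C_i$ and the broadcasts $X$, it must decode a set $D_i$ of bits that it does not store. Let $W_n$ be stored at $q_n\geq1$ nodes and demanded by $p_n\geq1$ others. (Bits that nobody demands can be set to zero and discarded.) The bound is
\begin{equation}\label{eq:general}
\sum_i l_i\geq\sum_{n=1}^N\frac{p_n}{p_n+q_n-1}.
\end{equation}

\begin{IEEEproof}
Number the bits so that the weights $\alpha_n=1/(p_n+q_n-1)$ are nondecreasing, and put $\alpha_0=0$. Let $W$ be uniform, define $h_n$ as in the proof of Lemma~\ref{lem}, and put $g_n=1-h_n$. Fix $t\in[N]$ and let $U=(W_1,\dots,W_{t-1})$. As $X$ is a function of $W$,
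\[
H(X|U)=H(W|U)-H(W|X,U)=\sum_{n\geq t}g_n.
\]
The expansion in the proof of Lemma~\ref{lem}, followed by steps (c) and (d), all conditioned on $U$, gives
\begin{align*}
\sum_{n\geq t}(p_n+q_n)h_n&\leq\sum_i H(C_i\cup D_i|X,U)\\
&\leq\sum_i\bigl(H(C_i|U)-H(X_i|U)\bigr)\\
&\leq\sum_{n\geq t}q_n-H(X|U).
\end{align*}
This rearranges to $\sum_{n\geq t}(g_n/\alpha_n-p_n)\geq0$. Multiplying by $\alpha_t-\alpha_{t-1}\geq0$ and summing over $t$ yields $\sum_n(g_n-\alpha_np_n)\geq0$. Since $\sum_n g_n=H(X)\leq\sum_i l_i$, we obtain \eqref{eq:general}.
\end{IEEEproof}

Sorting the bits by weight in this way is akin to the lamination technique of \cite{CMKZ}.

\end{document}
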